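# Discounted Markovian Bandits with Metric Switching Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted Markovian multi-armed bandit problem in which the arms sit in a metric space and moving between them takes time. Each arm is an arbitrary finite Markov decision process, and a policy may leave an arm and return to it later. To our knowledge, no constant-factor approximation was known for this problem. We give a polynomial-time 2.78-approximation, and show that there is no approximation scheme unless P = NP. Our policy follows a fixed route and never returns to an arm. The deterministic core of the problem is Discounted-Reward TSP, whose approximation ratio we improve from about 5.2 to 2.55. Both algorithms treat discounting as a cascade, in the sense of Tang and Yuan (2020). Every step has a continuation probability, its negative logarithm is an additive virtual cost, and whatever is unlikely to be reached can be discarded.

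## 1. Introduction

The Gittins index solves the discounted Markovian bandit problem when switching between arms is free. Once switching is penalized, index policies are no longer optimal (Banks and Sundaram 1994, Asawa and Teneketzis 1996). In many applications the penalty is a delay that depends on both the arm being left and the arm being entered. Here are three.

**Example 1:** A company moves one drilling rig among several fields. Work at a field yields revenue and information, and moving the rig postpones all later revenue.

**Example 2:** A machine serves several projects with random progress. The changeover time depends on the pair of projects involved.

**Example 3:** A robot collects one known prize at each site, and a prize collected at time $t$ is multiplied by $e^{-t}$. This is the *Discounted-Reward TSP* of Blum et al. (2007).

Such problems combine routing with adaptive control, since what is learned at one arm can change the rest of the route. We ask whether a constant fraction of the optimal adaptive reward can be obtained in polynomial time, and we answer yes.

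Our starting point is the work of Tang and Yuan (2020) on adaptive cascade submodular maximization. In their model, selection continues after item $i$ with probability $\delta_i$. They assign the item the virtual cost $-\log\delta_i$. They then show that no continuation is worth more than a fresh start, so items of low reachability can be dropped. What remains is a budgeted problem.

In our setting the budgeted problem is orienteering, but there are two obstacles.

- **Arms can improve.** A continuation may then be worth much more than a fresh start. We charge each arm for the probability that it ends the cascade. This turns arms into fixed prizes, for which the fresh-start inequality holds.
- **A single budget loses too much.** We cut the reachable part of a route into a constant number of blocks, each of nearly constant reachability, and optimize the blocks together.

The resulting ratio of 2.78 for the full stochastic problem is better than the best ratio previously known for Example 3 alone.

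## 2. Related Work

**Bandits with switching penalties.** Asawa and Teneketzis (1996) partly characterize optimal policies under switching costs and delays. Niño-Mora (2008) gives a faster algorithm for their index. Le Ny et al. (2008) give a linear relaxation and a heuristic for general switching costs.

The closest approximation results concern other objectives. Guha and Munagala (2009) obtain constant factors for finite-horizon bandits with martingale rewards and separate budgets for travel and play. Their method of pricing plays and passing single-arm values to an orienteering algorithm is a direct ancestor of ours, and their policies also avoid returns. Li and Liu (2022) obtain a constant factor for minimizing the undiscounted cost of bringing Markov chains to their targets. Without travel, Chawla et al. (2025) obtain the ratio $e/(e-1)$ for a related selection problem over Markov decision processes.

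**Discounted routing.** Blum et al. (2007) give a ratio of about 6.75 for Discounted-Reward TSP. Farbstein and Levin (2018) improve it to about 5.2, the best bound we know of. Blum et al. already rescale prizes by their distance from the root and cut the optimal path at constant excess. Our virtual travel cost is the regret distance of Friggstad and Swamy (2014).

**Other borrowed tools.** The truncation lemma of Tang and Yuan extends one of Kempe and Mahdian (2008). Our single-arm problem is the retirement problem of Whittle (1980). The way we balance its price follows threshold proofs of the prophet inequality (Samuel-Cahn 1984). Lemma 6 uses the continuous greedy method with an approximate oracle (Calinescu et al. 2011), for which we include a direct proof.

## 3. Preliminaries

### 3.1. Arms and States

There are $n$ arms, forming a set $V$, and a root $0$ that carries no arm. Travel times $d(u,v)\ge0$ on $V\cup\{0\}$ satisfy the triangle inequality and $d(v,v)=0$. We assume symmetry only where stated. Time is scaled so that a reward received at time $t$ is multiplied by $e^{-t}$.

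Each arm is an explicitly given finite Markov decision process with a known initial state. Playing action $a$ in state $s$ pays $r(s,a)$, which may be negative. The play then takes a positive time $\tau$, specified through $\delta(s,a)=e^{-\tau}\in[0,1)$. The next state $s'$ is drawn from a known distribution that depends only on $(s,a)$. Arms that are not being played keep their states.

We ignore the rounding of exponentials. The routes we construct have at most $n$ moves, so polynomially many bits of precision suffice.

### 3.2. Policies and Problem Formulation

A policy starts at the root. At each step, using everything observed so far, it plays the arm at its current location, moves, or stops. Let $\mathrm{OPT}$ be the largest expected discounted reward of any policy.

**Definition 1 (One-pass Policy).** A *route* is a sequence of distinct arms. A *one-pass policy* follows a fixed route from the root. At each arm, it decides how to play and when to leave from that arm's state alone.

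### 3.3. Virtual Costs and the Cascade

Let $D_v=d(0,v)$. Define the *virtual cost* of a move as
$$c(u,v)=D_u+d(u,v)-D_v .$$
These costs are nonnegative, satisfy the triangle inequality, and have $c(0,v)=0$. A walk from the root to $v$ has length $D_v$ plus its total virtual cost.

Consider the following *cascade process*, which starts live and has no discounting.

- After a move from $u$ to $v$, it stays live with probability $e^{-c(u,v)}$.
- While it is live, a play of $(s,a)$ at arm $v$ pays $\hat r(s,a)=e^{-D_v}r(s,a)$. The process then stays live with probability $\delta(s,a)$.

All continuation coins are independent of each other and of the transitions. A play at $v$ that starts at time $t$ in the original problem is reached live with probability $e^{-(t-D_v)}$. Hence every policy has the same expected reward in both descriptions, and we work with the cascade from now on.

**Definition 2 (Reachability).** For a route $P=(v_1,\dots,v_k)$, put $v_0=0$ and $x_i=\sum_{j\le i}c(v_{j-1},v_j)$. The *reachability* of $v_i$ is $e^{-x_i}$. Let $z(P)=e^{-x_k}$, with $z(\emptyset)=1$. Given prizes $p_v\ge0$, the *value* of $P$ is
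$$G(P)=\sum_{i=1}^k e^{-x_i}p_{v_i}.$$

This gives a deterministic problem, whose optimum we call $G^*$.

> **P1:** Maximize $G(P)$ over all routes $P$.

Discounted-Reward TSP with prizes $\pi_v$ is exactly **P1** with $p_v=e^{-D_v}\pi_v$.

### 3.4. Routing Subroutines

An *$\alpha$-approximation for orienteering* receives nonnegative prizes, endpoints $a,b$, and a length bound of at least $d(a,b)$. It returns an $a$–$b$ path within the bound that collects at least $1/\alpha$ of the best possible prize.

A *$\mu$-approximation for minimum excess* receives polynomially bounded integer prizes, an endpoint $t$, and a feasible quota. It returns a $0$–$t$ path that meets the quota and has at most $\mu$ times the least possible excess. The excess of such a path is its length minus $D_t$, which equals its virtual cost.

We use the following results. Each gives a polynomial-time algorithm for every fixed $\eta>0$.

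- In symmetric metrics, $\alpha=2+\eta$ (Chekuri et al. 2012). General prizes reduce to unit prizes by the usual scaling and copying.
- In symmetric metrics, $\mu=2+\eta$ (Blum et al. 2007).
- In Euclidean space of fixed dimension, $\mu=1+\eta$, by a randomized algorithm (Gottlieb et al. 2020).

## 4. The Cascade Routing Policy

### 4.1. Technical Lemmas

Fix a price $\lambda\ge0$, to be paid by an arm if one of its plays ends the cascade. For a rule $\sigma$ that plays arm $v$ alone and may stop, let $R(\sigma)$ be its expected cascade reward. Let $K(\sigma)$ be the probability that it ends the cascade. Define
$$g_v(\lambda,s)=\max_\sigma\{R(\sigma)-\lambda K(\sigma)\},$$
where $\sigma$ starts in state $s$. This function solves
$$g_v(\lambda,s)=\max\Big\{0,\ \max_a\big[\hat r(s,a)-\lambda(1-\delta(s,a))+\delta(s,a)\,\mathbb E\,g_v(\lambda,s')\big]\Big\}.\tag{1}$$
Since every $\delta(s,a)<1$, linear programming gives these values and an optimal stationary rule.

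Write $g_v(\lambda)$ for the value at the initial state. It is nonnegative and nonincreasing in $\lambda$. Let $G_\lambda$ be the objective of **P1** with prizes $p_v=g_v(\lambda)$.

We first bound every adaptive policy, including those that return to arms, by a single route.

**Lemma 1.** *For every $\lambda\ge0$,*
$$\mathrm{OPT}\le\max_P\{G_\lambda(P)+\lambda z(P)\}.$$

*Proof:* For a location $u$ and a set $A\subseteq V$, define
$$H(u,A)=\max\Big\{\sum_{i=1}^k e^{-x_i}g_{v_i}(\lambda)+\lambda e^{-x_k}\Big\}.$$
The maximum is over sequences of $k\ge0$ distinct arms outside $A$, and the virtual costs $x_i$ are accumulated from $u$. The empty sequence shows that $H(u,A)\ge\lambda$. We must prove $\mathrm{OPT}\le H(0,\emptyset)$.

Run any policy. Suppose it is live at $u$, has visited the set $A$ of arms, and each $v\in A$ is in state $s_v$. Set
$$\Psi=H(u,A)+\sum_{v\in A}g_v(\lambda,s_v).$$
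Set $\Psi=0$ once the process has died or stopped. We claim that in each step, the reward plus the expected new potential is at most $\Psi$. This is clear for stopping, and there are three other cases.

*A play of $(s,a)$ at $u$.* Write $\Psi=W+g_u(\lambda,s)$, where $W\ge\lambda$, and let $\delta=\delta(s,a)$. By (1),
$$\hat r(s,a)+\delta\big(W+\mathbb E\,g_u(\lambda,s')\big)\le g_u(\lambda,s)+(1-\delta)\lambda+\delta W\le\Psi .$$

*A move to a new arm $v$.* Placing $v$ in front of a sequence that attains $H(v,A\cup\{v\})$ gives
$$e^{-c(u,v)}\big(g_v(\lambda)+H(v,A\cup\{v\})\big)\le H(u,A).$$
The other terms of $\Psi$ are nonnegative, and in expectation they are multiplied by $e^{-c(u,v)}\le1$.

*A move to $v\in A\cup\{0\}$.* The triangle inequality for $c$ gives $e^{-c(u,v)}H(v,A)\le H(u,A)$. The other terms behave as in the previous case.

Since $\Psi\ge0$, the expected reward of the first $T$ steps is at most $H(0,\emptyset)$. The expected number of live plays is finite, so dominated convergence lets us take $T\to\infty$. $\square$

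The next lemma turns a route back into a policy.

**Lemma 2.** *Given a route $P$, we can compute in polynomial time a one-pass policy whose reward is at least $\min\{\lambda,G_\lambda(P)\}$ for every $\lambda\ge0$.*

*Proof:* The empty route is trivial, so let $P=(v_1,\dots,v_k)$ with $k\ge1$. Starting from $y_k=0$, compute backwards
$$F_i=y_i+g_{v_i}(y_i),\qquad y_{i-1}=e^{-c(v_{i-1},v_i)}F_i .$$
At $v_i$, use a rule $\sigma_i$ that is optimal for the price $y_i$. By backward induction, the expected reward from a live arrival at $v_i$ onwards is
$$R(\sigma_i)+(1-K(\sigma_i))y_i=F_i .$$
Because $c(0,v_i)=0$, we can start at any $v_i$. We therefore obtain $\max_iF_i$.

Suppose this maximum is below $\lambda$. Then every $y_i\le\lambda$, so $F_i\ge y_i+g_{v_i}(\lambda)$. Unrolling gives $F_1\ge G_\lambda(P)$. $\square$

Together, these lemmas identify the guarantee we need from a routing algorithm.

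**Definition 3 ($\beta$-good Route).** For $\beta\ge1$, a route $\hat P$ is *$\beta$-good* if every route $P$ satisfies
$$G(P)\le(\beta-z(P))\,G(\hat P).$$

**Lemma 3.** *If $\hat P$ is $\beta$-good for $G_\lambda$ and $\beta\lambda<\mathrm{OPT}$, then Lemma 2 applied to $\hat P$ gives reward at least $\lambda$.*

*Proof:* If $G_\lambda(\hat P)\le\lambda$, then $G_\lambda(P)+\lambda z(P)\le\beta\lambda$ for every $P$. This contradicts Lemma 1. Hence $G_\lambda(\hat P)>\lambda$, and Lemma 2 applies. $\square$

An optimal solution to **P1** is 2-good. Letting $\lambda$ increase to $\mathrm{OPT}/2$ shows that some one-pass policy earns at least $\mathrm{OPT}/2$, even with asymmetric delays.

To find good routes efficiently, we use the fresh-start property. Every suffix of a route is itself a route, and its first arm has reachability 1. Part (a) below is the counterpart of Tang and Yuan's truncation lemma.

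**Lemma 4.** *Let $P=(v_1,\dots,v_k)$, and let $G_i$ be the value of the route $(v_i,\dots,v_k)$.*

*(a) Deleting the arms of reachability below $\rho$ lowers $G(P)$ by at most $\rho G^*$.*

*(b) The total prize on $P$ is at most $(1+x_k)\max_iG_i$.*

*Proof:* (a) The deleted arms form a suffix. If it starts at $v_i$, its contribution is $e^{-x_i}G_i\le\rho G^*$.

(b) Let $c_i=c(v_i,v_{i+1})$. Then $p_{v_i}=G_i-e^{-c_i}G_{i+1}$ for $i<k$, and $p_{v_k}=G_k$. Summing,
$$\sum_ip_{v_i}=G_1+\sum_{i<k}(1-e^{-c_i})G_{i+1}\le\Big(1+\sum_{i<k}c_i\Big)\max_iG_i .\qquad\square$$

### 4.2. Algorithm Design

Fix $\varepsilon\in(0,1/5)$. Given prizes $p$, we construct two candidate routes. We may assume $p_{\max}=\max_vp_v>0$, since otherwise every route is good.

A walk from the root is turned into a route by keeping the first occurrence of each arm. By the triangle inequality, this lowers no arm's reachability and does not raise the total virtual cost.

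**Design of $P_A$.** Round the prizes down to multiples of $\varepsilon p_{\max}/n$. Call the minimum-excess algorithm for every endpoint and every feasible quota on this grid. Among all suffixes of the resulting routes, and all single arms, let $P_A$ be the route of largest value under the original prizes.

**Design of $P_B$.** Let $m_0=\lfloor\varepsilon^{-1}\ln(1/\varepsilon)\rfloor+1$. A *skeleton* is a list of $m\le m_0$ triples $(a_j,b_j,\ell_j)$ such that
$$a_j,b_j\in V,\qquad \ell_j\in\{0,\varepsilon/m_0,2\varepsilon/m_0,\dots,\varepsilon\},\qquad c(a_j,b_j)\le\ell_j .$$
With $b_0=0$, define nonincreasing weights
$$w_j=\exp\Big(-\sum_{i\le j}\big(c(b_{i-1},a_i)+\ell_i\big)\Big).$$
Put $w_{m+1}=0$ and $\Delta_j=w_j-w_{j+1}$. Each skeleton defines the following problem, in which an empty maximum is 0.

> **P2:** Maximize $\Phi(P_1,\dots,P_m)=\sum_vp_v\max\{w_j:v\in P_j\}$
>
> **subject to:** each $P_j$ is an $a_j$–$b_j$ path of virtual cost at most $\ell_j$.

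The constraint on $P_j$ is the ordinary length bound $\ell_j+D_{b_j}-D_{a_j}$, so the orienteering algorithm applies to it. Concatenating any feasible paths gives a route of value at least $\Phi$.

We run Algorithm 1 on every skeleton and let $P_B$ be the best route found.

**Algorithm 1: Greedy for one skeleton**

1. Set $T=\lceil m_0/\varepsilon\rceil$, and set $y_{vi}=0$ for all $v$ and $i$.
2. For $t=1,\dots,T$:
   - Compute $Y_{vj}=\sum_{i\le j}y_{vi}$ and $q_{vi}=p_v\sum_{j\ge i}\Delta_je^{-Y_{vj}}$.
   - For each block $i$, call the orienteering algorithm with prizes $q_{vi}$ to get a feasible path $P_i^t$.
   - For each $i$ and each arm $v\in P_i^t$, add $1/T$ to $y_{vi}$.
3. Return the best of the $T^m$ concatenations $P_1^{t_1},\dots,P_m^{t_m}$.

**Algorithm 2: The cascade routing policy**

1. Let $M=\max_vg_v(0)$, and record a single-arm policy of reward $M$.
2. For $i=0,\dots,\lceil\log_{1+\varepsilon}n\rceil$:
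   - Set $\lambda=M(1+\varepsilon)^i$ and $p_v=g_v(\lambda)$.
   - Let $\hat P$ be the more valuable of $P_A$ and $P_B$.
   - Record the policy that Lemma 2 builds from $\hat P$.
3. Return the best recorded policy.

There are $n^{O(m_0)}(m_0+1)^{O(m_0)}$ skeletons. The reward of each recorded policy is computed in Lemma 2. For fixed $\varepsilon$, the running time is therefore polynomial.

### 4.3. Performance Analysis

Define
$$\gamma=\frac1{1-e^{-1/\alpha}},\qquad \kappa=1+\gamma-\frac{\gamma-1}{\mu}.$$
If no minimum-excess algorithm is available, we omit $P_A$ and set $\mu=\infty$.

The first candidate does well against routes of small virtual cost.

**Lemma 5.** *Every route $P$ satisfies $G(P)\le\big(1+\varepsilon+\mu(1-z(P))\big)G(P_A)$.*

*Proof:* Assume $P$ is nonempty, and let $b$ be its total virtual cost. For $x\ge0$, let $Q(x)$ be the total prize of the prefix of $P$ on which $x_i\le x$. This prefix is nonempty and has virtual cost at most $\min\{x,b\}$.

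The construction of $P_A$ tries the endpoint of this prefix, with its rounded prize as the quota. The resulting route has prize at least $Q(x)-\varepsilon p_{\max}$ and virtual cost at most $\mu\min\{x,b\}$. Each of its suffixes has value at most $G(P_A)$, and also $p_{\max}\le G(P_A)$. Lemma 4(b) gives
$$Q(x)\le\big(1+\varepsilon+\mu\min\{x,b\}\big)G(P_A).$$
The claim follows from the identities
$$G(P)=\int_0^\infty e^{-x}Q(x)\,dx,\qquad \int_0^\infty e^{-x}\min\{x,b\}\,dx=1-z(P).\qquad\square$$

The second candidate does well against all routes.

**Lemma 6.** $G(P_B)\ge(1-4\varepsilon)G^*/\gamma$.

*Proof:* We first exhibit a good skeleton. Take an optimal route and delete the arms with $x_i>\ln(1/\varepsilon)$. By Lemma 4(a), value at least $(1-\varepsilon)G^*$ remains.

Group the remaining arms by $\lfloor x_i/\varepsilon\rfloor$. The nonempty groups are disjoint consecutive subpaths $P_1^*,\dots,P_m^*$ with $m\le m_0$. Each has virtual cost below $\varepsilon$. Let $a_j,b_j$ be the ends of $P_j^*$, and let $\ell_j$ be its virtual cost rounded up to a multiple of $\varepsilon/m_0$.

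The rounding errors sum to at most $\varepsilon$. Hence $w_j\ge e^{-x_i-2\varepsilon}$ whenever $v_i\in P_j^*$, and
$$\Phi^*:=\Phi(P_1^*,\dots,P_m^*)\ge e^{-2\varepsilon}(1-\varepsilon)G^*.\tag{2}$$

Now run Algorithm 1 on this skeleton, and track
$$\Lambda=\sum_vp_v\sum_j\Delta_j\big(1-e^{-Y_{vj}}\big).$$
The paths $P_i^*$ are disjoint and $\sum_{j\ge i}\Delta_j=w_i$. So at the start of any round,
$$\sum_i\sum_{v\in P_i^*}q_{vi}=\Phi^*-\sum_i\sum_{v\in P_i^*}p_v\sum_{j\ge i}\Delta_j\big(1-e^{-Y_{vj}}\big)\ge\Phi^*-\Lambda .$$

During the round, each $Y_{vj}$ grows by some $h\le m/T\le\varepsilon$, and $1-e^{-h}\ge(1-\varepsilon)h$. Thus $\Lambda$ grows by at least
$$\frac{1-\varepsilon}{T}\sum_i\sum_{v\in P_i^t}q_{vi}\ \ge\ \frac{1-\varepsilon}{\alpha T}(\Phi^*-\Lambda).$$
After $T$ rounds,
$$\Lambda\ge\big(1-e^{-(1-\varepsilon)/\alpha}\big)\Phi^*\ge(1-\varepsilon)\Phi^*/\gamma,\tag{3}$$
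where the last step uses the concavity of $1-e^{-x}$.

Finally, choose $t_1,\dots,t_m$ independently and uniformly. Arm $v$ is missed by the first $j$ chosen paths with probability $\prod_{i\le j}(1-y_{vi})\le e^{-Y_{vj}}$. Therefore $\mathbb E\,\Phi\ge\Lambda$, and the best concatenation has value at least $\Lambda$. Combining (2) and (3) completes the proof. $\square$

We can now state the main theorem.

**Theorem 1.** *Fix $\varepsilon\in(0,1/5)$. The route $P_B$ attains at least a fraction $(1-4\varepsilon)/\gamma$ of the optimum of Discounted-Reward TSP. For the bandit problem, Algorithm 2 returns a one-pass policy with expected reward at least*
$$\frac{1-5\varepsilon}{\kappa}\,\mathrm{OPT}.$$

*Proof:* The first claim is Lemma 6.

For the second, let $\beta=\kappa/(1-4\varepsilon)$. Combine Lemma 5, with weight $1/\mu$, and Lemma 6, with weight $1-1/\mu$. For every route $P$,
$$G(P)\le\Big(\frac{1+\varepsilon}{\mu}+1-z(P)+\Big(1-\frac1\mu\Big)\frac{\gamma}{1-4\varepsilon}\Big)G(\hat P)\le(\beta-z(P))\,G(\hat P).$$
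For $\mu=\infty$, this follows from Lemma 6 alone, since $z(P)\le1$. So $\hat P$ is $\beta$-good at every price tried.

Lemma 1 with $\lambda=0$ gives $\mathrm{OPT}\le nM$. If $\mathrm{OPT}\le\beta M$, the single-arm policy suffices.

Otherwise, let $\lambda$ be the largest price tried with $\beta\lambda<\mathrm{OPT}$. The last price tried is at least $nM$, so $\lambda$ is not the last one. It follows that $(1+\varepsilon)\beta\lambda\ge\mathrm{OPT}$. By Lemma 3, the policy recorded at this price earns at least
$$\lambda\ge\frac{1-4\varepsilon}{(1+\varepsilon)\kappa}\,\mathrm{OPT}\ge\frac{1-5\varepsilon}{\kappa}\,\mathrm{OPT}.\qquad\square$$

As $\alpha$ and $\mu$ tend to 2, we have $\gamma\to1/(1-e^{-1/2})<2.542$ and $\kappa\to(3+\gamma)/2<2.771$. As $\mu\to1$, we have $\kappa\to2$. In all cases $\gamma\le\alpha+1$. The results quoted in Section 3.4 now give the following.

**Corollary 1.** *The following approximation ratios are achievable in polynomial time, for any fixed $\eta>0$.*

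1. *In symmetric metrics, 2.78 for the bandit problem and 2.55 for Discounted-Reward TSP.*
2. *In Euclidean space of fixed dimension, $2+\eta$ for the bandit problem, by a randomized algorithm.*
3. *With asymmetric delays, $(1+\eta)(\alpha+2)$ for the bandit problem, given an $\alpha$-approximation for directed orienteering.*

A constant-factor approximation for directed orienteering was recently announced (arXiv:2612.20885). With such an algorithm, the third ratio is also constant.

## 5. Performance Evaluation

We report no simulations. Instead, we use three families of instances to show the limits of the result.

**Scoring arms one at a time fails.** Place the root on a line. At distance $\ln n$ to its left, put one arm that pays 2. At the same distance to its right, put $n$ arms that each pay 1. Every arm can be played once, with $\delta=1-1/n$.

A benefit-to-cost rule goes left first and earns at most $3/n$. Going right earns at least $1-1/e$. The rule thus loses a factor $\Omega(n)$.

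**A constant loss is unavoidable.** Karger et al. (1997) show that TSP with distances 1 and 2 has no polynomial-time approximation scheme unless P = NP, even on $n$-point instances with optimum $n$. Blum et al. (2007) start from the same problem to prove hardness of orienteering.

Take such an instance and divide all distances by $n$. Add a root at distance $1/n$ from every point, and give every point prize 1. The optimal discounted reward is $\sum_{i\le n}e^{-i/n}$.

Suppose a route earns a fraction $1-\eta$ of this optimum. Extend it to all points, which does not lower its reward, and let $k$ be its number of long edges. The $i$-th point is never reached before time $i/n$, and at least $k/2$ points are late by at least $k/(2n)$. Hence
$$\frac{k}{2e}\big(1-e^{-k/(2n)}\big)\le\eta n,$$
so $k=O(\sqrt\eta\,n)$. Closing the route gives a tour of original length at most $n+k+1$.

Thus Discounted-Reward TSP has no approximation scheme unless P = NP. Single-play arms with $\delta=1-\eta/n$ change each route's reward by a factor between $1-\eta$ and 1, so the same holds for the bandit problem.

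**Delays cannot be replaced by fees.** Take an $n$-vertex graph with one single-play arm of reward 2 at each vertex. Let moves be instantaneous but cost money. A move to or from the root costs $n+\tfrac12$, a move along an edge costs 1, and any other move costs 2.

Without discounting, a route through $k\ge1$ arms that uses $j$ non-edges nets $k-j-n+\tfrac12$. This equals $\tfrac12$ for a Hamiltonian path and is at most $-\tfrac12$ otherwise. Taking $\delta=1-1/(20n^2)$ changes these amounts by less than $\tfrac12$. By this standard reduction, it is NP-hard to decide whether the optimum is positive. So metric fees admit no finite approximation ratio unless P = NP.

## 6. Conclusion

Discounted Markovian bandits with symmetric metric switching delays admit a constant-factor approximation, and no approximation scheme unless P = NP. Reading discounting as a cascade reduces the problem to deterministic routing. This gives the ratio 2.78 for bandits and 2.55 for Discounted-Reward TSP. We have not shown that either constant is optimal. In particular, it remains open whether both problems can be approximated as well as orienteering.
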